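# Finite-Kurtosis Equilibria of the LMS Algorithm: Asymptotics for Gaussian Inputs with Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Leen and Moody found the equilibrium weight density of the LMS algorithm for isotropic Gaussian inputs, in the diffusion approximation. We treat the algorithm itself, with i.i.d. Gaussian inputs of arbitrary spectrum and dimension, and independent noise with a finite fourth moment. The only small parameter is $\delta$, the learning rate times the largest input eigenvalue. In the mean-square stable range, an explicit number $b$ decides whether the weights have finite kurtosis, the threshold being $b=1+O(\sqrt\delta)$. For $b$ below one and bounded away from it, the equilibrium is a Gaussian mixture generated by one scalar random renewal equation, up to a relative mean square error $O(\delta^{2/5})$ in every direction. In this range, as $\delta\to0$, we obtain necessary and sufficient conditions for a Gaussian equilibrium and for one of the Leen–Moody (Student) form. We also find a third closed form, a lognormal cascade. For a family of broad power law spectra, the behavior changes at decay exponent two.

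## 1 Introduction: Theoretical Framework

The LMS algorithm, trained on targets $\omega_*\cdot s+\epsilon$, updates the weight error $v=\omega-\omega_*$ according to

$$v(n+1)=v(n)+\mu\,[\,\epsilon(n)-s(n)\cdot v(n)\,]\,s(n). \tag{1}$$

We make two standing assumptions.

- The inputs are i.i.d. zero-mean Gaussian, with correlation matrix $R=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\dots>0)$ and $\operatorname{tr}R<\infty$. The dimension $m$ may be infinite.[1]
- The noise is i.i.d. and independent of the inputs, with mean zero, variance $\sigma^2>0$, and $\langle\epsilon^4\rangle\le\kappa\sigma^4$.

The cost is $\mathcal E(v)=\frac12(\sigma^2+v^TRv)$. An *equilibrium* is a stationary distribution of (1) on the set where the cost is finite. Write $\mu_i=\mu\lambda_i$ and

$$\delta=\mu_1,\qquad \eta=2-\sum_i\frac{\mu_i}{1-\mu_i}. \tag{2}$$

The algorithm is mean-square stable when $\delta<1$ and $\eta>0$ (Horowitz and Senne 1981, Feuer and Weinstein 1985). We seek the shape of the equilibrium for small $\delta$. Mean-square stability forces $\delta<2\lambda_1/\operatorname{tr}R$. For inputs of large effective rank, therefore, $\delta$ is small at *every* mean-square stable learning rate.

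### 1.1 The Diffusion Approximation and Later Work

Leen and Moody (1993) replaced the evolution of the weight density by a Fokker-Planck equation. For $R=rI$ this equation obeys detailed balance, and they obtained the Student density

$$P_s(v)\;\propto\;\Big[1+\frac{3r}{\sigma^2}|v|^2\Big]^{-\left(\frac{2+m}{3}+\frac1{3r\mu}\right)}. \tag{3}$$

Later work has followed three lines. For a fixed problem and $\mu\to0$ the equilibrium is Gaussian, and rates of convergence are known (Wang *et al.* 2026, Li and Wu 2026). At fixed $\mu$ and finite $m$, Kesten's theory gives power law tails with an implicitly defined exponent (Gürbüzbalaban *et al.* 2021, Hodgkinson and Mahoney 2021, Damek and Mentemeier 2024). In high dimension, over times proportional to $m$, the cost follows a deterministic Volterra equation (Paquette *et al.* 2021, Collins-Woodfin and Paquette 2023). None of these gives the body of the equilibrium distribution once it ceases to be Gaussian.[2]

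We show that, for small $\delta$, the departure from a Gaussian comes from a weak random factor in the Volterra equation. Its accumulated strength is the number $b$ defined in (8). Section 2 locates the loss of fourth moments at $b\approx1$ (Theorem 1) and approximates the whole weight vector below that threshold (Theorem 2). The constants depend on neither the dimension nor the spectrum. Section 3 solves the approximating model as $\delta\to0$, again for $b$ bounded below one.

### 1.2 Dynamics of the Second Moments

From now on $\delta\le1/4$ and $\eta\ge0$. The letter $K$ denotes constants depending only on $\kappa$, and $\asymp$ denotes equality up to such factors. For random variables, $\|\cdot\|_p$ is the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. Put $M=\mu R$ and $t_k=\operatorname{tr}M^k$. Then $t_1\le2$, $t_2\le2\delta$ and $t_3\le\delta t_2$.

Let $\varsigma=\sqrt\eta$ if $\eta>0$, and $\varsigma=1$ if $\eta=0$. We rescale the noise to unit variance and set $x=\varsigma v/(\sigma\sqrt\mu)$ and $z=\sqrt\mu\,s$. Then

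$$x_{n+1}=x_n+e_nz_n,\qquad e=\varsigma\epsilon-z\cdot x,\qquad q=x^TMx,\qquad W=\tfrac12(\varsigma^2+q). \tag{4}$$

The variable $W$ is proportional to the cost. For diagonal $B$, Gaussian moment factoring gives

$$\langle x_{n+1}^TBx_{n+1}\mid x_n\rangle=x_n^T(\mathcal TB)x_n+\varsigma^2\operatorname{tr}MB,\qquad(\mathcal TB)_i=\rho_iB_i+\mu_i\operatorname{tr}MB,$$

where $\rho_i=1-2\mu_i(1-\mu_i)$. Define a kernel and its renewal sequence by

$$p_j=\sum_i\mu_i^2\rho_i^{\,j-1},\qquad u_0=1,\qquad u_n=\sum_{j=1}^np_ju_{n-j}. \tag{5}$$

We have $\sum_{j\ge1}p_j=1-\eta/2$, and so $\sum_{j\ge0}u_j=2/\eta$. Let $B^{(j)}=\mathcal T^{j-1}M$. By induction, $B^{(j)}_i=\mu_i\sum_{l=0}^{j-1}\rho_i^{\,l}u_{j-1-l}$ and $\operatorname{tr}MB^{(j)}=u_j$. Hence

$$\langle W_n\mid x_0\rangle=\frac{\varsigma^2}2\sum_{j=0}^nu_j+\frac12x_0^TB^{(n+1)}x_0. \tag{6}$$

If $\eta>0$, then $B^{(n)}_i\le2\mu_i/\eta$ and $B_i^{(n)}\to0$. The difference of two runs on the same data obeys (4) without noise, so its value of $q$ tends to zero in conditional mean. Thus there is at most one equilibrium. A run started at the origin has $\langle x_i^2\rangle\le1/(1-\mu_i)$. Runs started there ever earlier therefore form a Cauchy sequence in the norm $\langle q\rangle^{1/2}$, and their limit is an equilibrium. It has $\langle W\rangle=1$ and $\langle x_i^2\rangle=1/(1-\mu_i)$. By uniqueness it is invariant under sign changes of the coordinates.

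For diagonal $B$ write $\bar B=\frac12\operatorname{tr}MB$ and $\tilde B=B-\bar BI$. Expanding the square shows that

$$\operatorname{tr}B(B-\mathcal TB)=2\sum_i\mu_i(1-\mu_i)\Big(B_i-\frac{\bar B}{1-\mu_i}\Big)^2+2\eta\bar B^2. \tag{7}$$

So $\mathcal T$ is a symmetric operator on square-summable diagonals with $0\le\mathcal T\le1$. It follows that *the sequence $u_j$ is nonincreasing*, with $u_1=t_2$. Now define

$$\beta^2=\tfrac32t_2,\qquad b(t)=\beta^2\sum_{1\le j\le t}u_j^2,\qquad b=b(\infty). \tag{8}$$

Monotonicity gives

$$b(t)\le12\,\delta^3t,\qquad b\le3t_2^2/\eta. \tag{9}$$

Summed over $B=B^{(j)}$, the left side of (7) is $\sum_j\operatorname{tr}M\mathcal T^{2j-2}(1-\mathcal T)M\le t_2$. Consequently

$$\sum_{j\ge1}\operatorname{tr}M(\tilde B^{(j)})^2\le K\Big(t_2+t_3\sum_{j\ge1}u_j^2\Big)\le K\delta(1+b). \tag{10}$$

The size of $b$ can be read from the effective dimension $D(n)=\sum_i\min(1,n\mu_i)$. From (5),

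$$\Big(\sum_{j\ge0}u_j\zeta^j\Big)^{-1}=\frac\eta2+\sum_i\frac{\mu_i}{2(1-\mu_i)}\,\frac{1-\zeta}{1-\rho_i\zeta}. \tag{11}$$

At $\zeta=1-1/n$ the right side is $\asymp\eta+D(n)/n$. By monotonicity, the sum on the left is $\asymp u_0+\dots+u_{n-1}$. Monotonicity and Hardy's inequality then give, for $1\le n\le\infty$,

$$u_{n-1}\le\frac K{D(n)+\eta n},\qquad\beta^2+b(n-1)\asymp t_2\sum_{l=1}^n\frac1{(D(l)+\eta l)^2}. \tag{12}$$

## 2 Equilibrium for an Arbitrary Input Spectrum

### 2.1 A Random Renewal Equation

We first construct the approximating distribution. Suppose $\eta>0$ and $b<1$. Let $\xi_n=\pm\beta$ be independent fair coin flips, and note that $\beta<1$. Consider

$$Y_n=\frac\eta2+\sum_{j\ge1}p_j\,(1+\xi_{n-j})\,Y_{n-j}. \tag{13}$$

Iterating (13) yields a series of positive terms. Its sum is a stationary solution with mean one, which we take as the definition of $Y$.[3] Convolving (13) with $u$ gives

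$$Y_n=1+\sum_{j\ge1}u_j\,\xi_{n-j}Y_{n-j}. \tag{14}$$

Conditioning on finitely many coins, iterating, and passing to the limit, we find

$$Y_0=1+\sum_{l\ge1}\ \sum_{0=j_0<j_1<\dots<j_l}\ \prod_{k=1}^lu_{j_k-j_{k-1}}\,\xi_{-j_k}. \tag{15}$$

The part of degree $l$ has squared norm $b^l$, so $\langle Y_0^2\rangle=1/(1-b)$. From (14) and $(u_j-u_{j+l})^2\le u_j^2-u_{j+l}^2$ we also get

$$b(l)\le(1-b)\,\|Y_0-Y_{-l}\|^2\le2\,b(l). \tag{16}$$

Each mode averages $Y$ over its own relaxation time $n_i=1/\mu_i$. Put

$$\phi_i(j)=\mu_i(2-\mu_i)(1-\mu_i)^{2j-2},\qquad V_i=\sum_{j\ge1}\phi_i(j)\,Y_{-j},\qquad x_i^*=\sqrt{V_i}\;G_i, \tag{17}$$

where the $G_i$ are standard normal variables, independent of each other and of the coins. For finite $m$, the vector $x^*$ has the density

$$P^*(x)=\Big\langle\prod_i(2\pi V_i)^{-1/2}\,e^{-x_i^2/2V_i}\Big\rangle_\xi .$$

### 2.2 Fluctuations of the Cost

We now show that $W$ nearly obeys (14). The first step extracts an i.i.d. driving sequence from the algorithm.[4]

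Fix one iteration and condition on the past. If $q\ge\sqrt\delta\,\varsigma^2$, set $h=Mx/\sqrt q$ and $g=z\cdot x/\sqrt q$. Otherwise set $h=0$ and let $g$ be a fresh standard normal variable. In both cases $\hat z=z-gh$ is Gaussian with covariance $M-hh^T$ and is independent of $g$. With another fresh standard normal $g'$, put

$$z^*=\hat z+g'h,\qquad\xi^*=\tfrac12g^2\,(|z^*|^2-t_1). \tag{18}$$

Whatever the past, $\epsilon$, $g$ and $z^*$ are independent, with $g\sim N(0,1)$ and $z^*\sim N(0,M)$. These triples are therefore i.i.d. in time. The variable $\xi^*$ has mean zero, variance $\beta^2$, and fourth moment at most $K\beta^4$.

Since $z\cdot x=\varsigma\epsilon-e$, one iteration changes $x^TBx$ by exactly

$$\bar B\,e^2(|z|^2-t_1)+2\bar B\varsigma\,e\epsilon+2e\,z^T\tilde Bx+e^2(z^T\tilde Bz-\operatorname{tr}M\tilde B). \tag{19}$$

The last three terms have conditional mean squares at most $K\bar B^2\varsigma^2W$, $KW\,x^TM\tilde B^2x$ and $KW^2\operatorname{tr}M\tilde B^2$. For the first term we write

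$$e^2(|z|^2-t_1)-4W\xi^*=(e^2-qg^2)(|z|^2-t_1)-2\varsigma^2\xi^*+qg^2(|z|^2-|z^*|^2).$$

The first two terms on the right have conditional mean square at most $K\varsigma^2W$. (When $q<\sqrt\delta\varsigma^2$, this holds because $W\le\varsigma^2$.) In the third,

$$|z|^2-|z^*|^2=2(g-g')\,\hat z\cdot h+(g^2-g'^2)|h|^2 .$$

When $h\ne0$, both $\operatorname{Var}(\hat z\cdot h)$ and $|h|^4$ are at most $x^TM^3x/q$, the latter by Cauchy-Schwarz. Thus (19) equals $4\bar BW\xi^*$ plus an error whose conditional mean square is at most

$$KW\big[\,\bar B^2(\varsigma^2+x^TM^3x)+x^TM\tilde B^2x+W\operatorname{tr}M\tilde B^2\,\big]. \tag{20}$$

Start the algorithm at $x_0=0$, and let $w=\max_{l\le n}\|W_l\|$, which is finite. The update can be written

$$x_{l+1}=(I-M)x_l+\Delta_l,\qquad\Delta=ez+Mx, \tag{21}$$

where $\Delta$ is a martingale difference whose coordinates satisfy $\|\Delta_i\|_4^2\le K\mu_iw$. Burkholder's (1973) inequality bounds the squared $L^4$ norm of a martingale by a constant times the sum of the squared $L^4$ norms of its increments. It gives

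$$\|x_i^2\|\le Kw\qquad\text{for every }i\text{ and all times up to }n. \tag{22}$$

By (6), the martingale increment of $W_n$ due to iteration $n-j$ is half the centered value of (19) at $B=B^{(j)}$, for which $\bar B=u_j/2$. Therefore

$$W_n=\langle W_n\rangle+\sum_{j=1}^nu_j\,\xi^*_{n-j}W_{n-j}+\Theta_n, \tag{23}$$

where $\Theta_n$ is the sum of the centered errors. These are orthogonal, so (20), (22) and (10) give

$$\|\Theta_n\|^2\le Kw\Big[\varsigma^2\sum_{j=1}^nu_j^2+w\,\delta(1+b)\Big]\le K\delta(1+b)\,w^2. \tag{24}$$

The last step uses $\varsigma^2\sum_{j=1}^nu_j^2\le2t_2\langle W_n\rangle$, from (6).

Now suppose $\eta>0$ and the equilibrium has $w=\|W\|<\infty$. Then (22)–(24) also hold for the stationary run, with sums over the infinite past. Indeed $\mu_ix_i^2\le2W$, so (21) may be iterated indefinitely in $L^4$. Also, the last term of (6) has mean $1-\frac\eta2\sum_{j\le n}u_j$, which tends to zero.

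We draw three conclusions, with $K_0$ a sufficiently large constant and $\delta$ sufficiently small.

*(a)* Let $b\le1-K_0\sqrt\delta$. For the run from the origin $\langle W_n\rangle$ increases with $n$, so (23) gives $w\le\langle W_n\rangle+(\sqrt b+K\sqrt\delta)w$. Hence

$$\|W_n\|\le4\langle W_n\rangle/(1-b). \tag{25}$$

For $\eta>0$, Fatou's lemma carries this bound to the equilibrium.

*(b)* Let $\eta>0$, and suppose some $x_i$ has a finite fourth moment in equilibrium. Then so has its increment $ez_i$. Since $\langle e^2z_i^2\mid x\rangle\ge2\mu_iW$, we get $w=\|W\|<\infty$. Now (23) gives

$$w\ge\|W-1\|\ge\big(\sqrt b-K\sqrt{\delta(1+b)}\big)\,w,$$

and so $b<1+K_0\sqrt\delta$.

*(c)* Let $\eta=0$ and $b\le1-K_0\sqrt\delta$. For the run from the origin $\langle W_n\rangle\to\infty$. By (25) and the Paley-Zygmund inequality, $W_n$ is not tight. If $x_0$ had an equilibrium law, so would $-x_0$. The run from the origin is the average of the runs from $x_0$ and $-x_0$ on the same data, so its cost would be tight. Hence there is no equilibrium.

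We have proved the following.

**Theorem 1.** *Under the standing assumptions there are constants $K_0,\delta_0>0$, depending only on $\kappa$, such that for every $R$ and every $\mu$ with $\delta\le\delta_0$:*

*(a) If $\eta>0$ and $b\le1-K_0\sqrt\delta$, then in equilibrium $\|W\|\le4/(1-b)$ and $\langle x_i^4\rangle\le K/(1-b)^2$ for all $i$.*

*(b) If $\eta>0$ and $b\ge1+K_0\sqrt\delta$, then in equilibrium every weight has infinite fourth moment.*

*(c) If $\eta=0$ and $b\le1-K_0\sqrt\delta$, then there is no equilibrium.*

### 2.3 Equilibrium Distribution of the Weight Vector

Consider the stationary run in case (a). Put $w=4/(1-b)$, which bounds both $\|W\|$ and $\|Y\|$. We couple the run to the model (17) in four steps.

*The increments.* The variables $\gamma=(\sqrt\eta\,\epsilon-\sqrt{2-\eta}\,g)/\sqrt2$ are i.i.d., with unit variance and fourth moment at most $K$. We have

$$e-\sqrt{2W}\gamma=\sqrt\eta\,(1-\sqrt W)\,\epsilon-\big(\sqrt q-\sqrt{(2-\eta)W}\big)g-(z\cdot x-\sqrt q\,g).$$

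Since $q-(2-\eta)W=\eta(W-1)$, the first two terms have mean square at most $\eta\|W-1\|$. By (23), (24) and (9) this is at most $K\sqrt\delta\,w$. The last term vanishes unless $q<\sqrt\delta\,\eta$, so it is conditionally Gaussian with variance at most $4\sqrt\delta$.

Next, $\Delta-ez^*=e(g-g')h+Mx$. Whenever $h\ne0$ we have $W/q\le\delta^{-1/2}$, so the $i^{th}$ coordinate of this vector has mean square at most $K\delta^{-1/2}\mu_i^2$. Together these estimates give

$$\big\langle(\Delta_i-\sqrt{2W}\,\gamma z_i^*)^2\big\rangle\le K\sqrt\delta\,w\,\mu_i. \tag{26}$$

*Separating the two roles of $z^*$.* The same vectors $z^*$ drive the cost, through $\xi^*$, and the weights, through (26). To separate these roles, divide time into blocks of length $L=\lceil\delta^{-4/5}\rceil$, starting at the multiples of $L$. Within one block put

$$\Gamma=\Big(\sum_n\gamma_n^2\Big)^{1/2},\qquad c_n=\gamma_n/\Gamma,\qquad Z=\sum_nc_nz_n^*,\qquad z_n^{**}=z_n^*+c_n(Z'-Z),$$

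where $Z'\sim N(0,M)$ is fresh. Given the $g_n$ and $\epsilon_n$, the vector $Z$ and the vectors $z_n^{**}$ are independent $N(0,M)$ vectors. Define $\xi_n^{**}$ by (18) with $z_n^{**}$ in place of $z_n^*$. These are i.i.d. copies of $\xi^*$, and they are independent of $Z$.

Let $S^*$ and $S^{**}$ be the block sums of $\xi^*$ and $\xi^{**}$. The conditional covariance of $|z_n^*|^2$ and $|z_{n'}^{**}|^2$ is $2t_2(1_{n=n'}-c_nc_{n'})^2$. Therefore

$$\langle(S^*-S^{**})^2\rangle\le2t_2\Big\langle\sum_ng_n^4c_n^2\Big\rangle\le K\beta^2 .$$

For the last inequality use $c_n^2\le2\gamma_n^2/L$ when $\Gamma^2\ge L/2$. The opposite event has probability at most $K/L$, and it contributes at most $\langle\sum_ng_n^8\rangle^{1/2}(K/L)^{1/2}\le K$.

Rio (2009) proved that a sum of $L$ i.i.d. variables $X$, with mean zero and unit variance, can be coupled to an $N(0,L)$ variable with mean square difference at most an absolute constant times $\langle X^4\rangle$. We apply this both to $\xi^{**}/\beta$ and to coin flips. From $S^{**}$ and fresh randomness we can then generate $L$ independent coins $\xi_n=\pm\beta$ whose sum $S$ satisfies

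$$\langle(S^*-S)^2\rangle\le K\beta^2. \tag{27}$$

Do this in the same way in every block, and build $Y$ from these coins. The coins are independent of all the vectors $Z$. The variables just constructed in a block are independent of everything before that block.

*The cost.* By (16) and (9), $\|Y_n-Y_{n-l}\|\le K\sqrt\delta\,w$ for $l\le L$. The same calculation applied to (23) gives this bound for $W$.

Let block $l$ be the one that starts at time $-lL$. In (23) at time zero, replace $W_{-j}$ by $W_{-lL}$ and $u_j$ by $u_{lL}$ throughout block $l$. The first replacement has norm at most $K\sqrt{b\delta}\,w$, and the second at most $\sqrt{b(L)}\,w$. Doing the same in (14) and subtracting, we obtain

$$W_0-Y_0=\sum_{l\ge1}u_{lL}\,(W_{-lL}-Y_{-lL})\,S_l^*+\sum_{l\ge1}u_{lL}\,Y_{-lL}\,(S_l^*-S_l)$$

up to an error of norm $K\sqrt\delta\,w$. Both sums have orthogonal terms, and $\beta^2L\sum_lu_{lL}^2\le b$. The construction is stationary under shifts by $L$, so (27) gives

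$$\|W_0-Y_0\|\le\sqrt b\,\|W_0-Y_0\|+K(L^{-1/2}+\sqrt\delta)\,w.$$

Hence $\|W_0-Y_0\|\le K\chi$, where $\chi=\delta^{2/5}(1-b)^{-2}$.

*The weights.* By (21), at time zero $x_i=\sum_{j\ge1}(1-\mu_i)^{j-1}\Delta_{-j,i}$. Let $\pi_{l,i}$ be the total weight that $\phi_i$ gives to block $l$. We make three replacements. Each error is a sum of martingale differences if the auxiliary variables of a block are revealed at its end.

1. In block $l$, replace $\Delta_n$ by $\sqrt{2Y_{-lL}}\,\gamma_nz_n^*$. By (26) and $(\sqrt W-\sqrt Y)^2\le|W-Y|$, the mean square error in $x_i$ is at most $K\chi$.
2. Replace $(1-\mu_i)^{j-1}$ by $(\pi_{l,i}/2L\mu_i)^{1/2}$. The ratio of the two is $1+O(L\delta)$, so the mean square error is at most $K(L\delta)^2\le K\delta^{2/5}$.
3. The block now enters through $\sum_n\gamma_nz_n^*=\Gamma Z$. Replace $\Gamma$ by $\sqrt L$. Since $\langle(\Gamma-\sqrt L)^2\rangle\le\operatorname{Var}(\Gamma^2)/L\le K$, the mean square error is at most $K/L$.

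What remains is

$$\sum_l\sqrt{\pi_{l,i}Y_{-lL}}\;\frac{Z_{l,i}}{\sqrt{\mu_i}}=\sqrt{V_i'}\;G_i,\qquad V_i'=\sum_l\pi_{l,i}Y_{-lL}.$$

Given the coins, the $G_i$ so defined are independent standard normals. Also $\langle|V_i'-V_i|\rangle\le K\sqrt\delta\,w$. Thus $\langle(x_i-x_i^*)^2\rangle\le K\chi$ for every $i$.

Finally, multiply $x_i$ and $G_i$ by a common random sign, independently for each $i$. This preserves both laws and leaves $W$ unchanged. It also makes the differences $x_i-x_i^*$ uncorrelated, which proves our main result.

**Theorem 2.** *Under the standing assumptions, let $\delta\le\delta_0$, $\eta>0$ and $b\le1-K_0\sqrt\delta$. Let $v$ have the equilibrium distribution of (1), and put $x=\sqrt{\eta/\mu\sigma^2}\;v$. Then $x$ can be coupled to the model (13), (17) so that, for every finitely supported unit vector $k$,*

$$\big\langle\,[k\cdot(x-x^*)]^2\big\rangle\le\frac{K\delta^{2/5}}{(1-b)^2},\qquad\text{and}\qquad\Big\|\frac{\mathcal E(v)}{\langle\mathcal E\rangle}-Y_0\Big\|\le\frac{K\delta^{2/5}}{(1-b)^2}. \tag{28}$$

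*The constant $K$ depends only on $\kappa$.*

One coupling serves all directions. Hence (28) also bounds the relative Wasserstein distance between the full vectors, in the norm defined by any positive semidefinite matrix of finite trace.

## 3 Exactly Solvable Limits

Throughout this section we consider a sequence of problems with $\kappa$ fixed and

$$\eta>0,\qquad\delta\to0,\qquad b\to b_0<1. \tag{29}$$

The dimension and spectrum may vary freely, and constants may now depend on $b_0$. Write $x\simeq x'$ if the two vectors can be coupled so that $\sup_{|k|=1}\langle[k\cdot(x-x')]^2\rangle\to0$. By Theorem 2, $x\simeq(\sqrt{V_i'}\,G_i)$ for any variances $V_i'$ that can be coupled to the $V_i$ with $\sup_i\langle|V_i-V_i'|\rangle\to0$.

We use Bonami's (1970) inequality: a polynomial of degree $l$ in fair coin flips satisfies $\|\cdot\|_p\le(p-1)^{l/2}\|\cdot\|_2$ for $p\ge2$. Fix $p>2$ with $(p-1)b_0<1$. By (15), $Y_0$ and all the $V_i$ are bounded in $L^p$. Fourth moments of the $x_i^*$ therefore pass to weak limits.

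### 3.1 Gaussian and Student Equilibria

The weights $\phi_i$ have mean at most $n_i$, and $b(l)\le(1+2l/n_i)\,b(n_i)$ because $u$ is nonincreasing. Two independent samples from $\phi_i$ differ by at least $n_i$ with probability at least $1/K$. So (16) gives

$$\|V_i-Y_0\|^2\le Kb(n_i),\qquad\langle Y_0^2\rangle-\langle V_i^2\rangle=\frac12\sum_{l,l'}\phi_i(l)\phi_i(l')\,\|Y_{-l}-Y_{-l'}\|^2\ge\frac{b(n_i)}K. \tag{30}$$

If $b_0=0$, then $V_i\to1$ in $L^2$ uniformly in $i$, and $x\simeq G$. In general $b(n_1)\le12\delta^2$, so $\|V_1-Y_0\|\to0$. Every limit law of $x_1$ then has variance one and fourth moment $3/(1-b_0)$. It is not Gaussian when $b_0>0$.

Let $b_0>0$, and suppose $x\simeq x'$ with $x'$ spherically symmetric. Along any choice of indices $i$, the variables $x_1^*$ and $x_i^*$ have the same limit laws. Thus $\langle V_1^2\rangle-\langle V_i^2\rangle\to0$, and (30) forces

$$\sup_i\,b(1/\mu_i)\to0. \tag{31}$$

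Conversely, assume (31) and $b_0>0$. Then $m$ is eventually finite, and by (30) every $V_i$ may be replaced by $Y_0$. It remains to find the law of $Y_0$.

The operator $\mathcal T$ is a rank one perturbation of $\operatorname{diag}(\rho_i)$. All its eigenvalues except the largest, $\Lambda$, are thus at most $\rho_m$. Hence $u_j=a\Lambda^{j-1}+\tilde u_j$ for $j\ge1$, with $a\ge0$ and $0\le\tilde u_{j+1}\le\rho_m\tilde u_j$. It follows that $\beta^2\sum_j\tilde u_j^2\le Kb(n_m)\to0$, and then that

$$\frac{\beta^2a^2}{1-\Lambda^2}\to b_0,\qquad(1-\Lambda)\,n_m\to0. \tag{32}$$

The second limit holds because the terms with $j\le n_m$ carry a vanishing share of the geometric series in the first.

Let $Y'$ be the series (15) with the kernel $a\Lambda^{j-1}$. Subtracting the two versions of (14) gives

$$(1-\sqrt b)\,\|Y_0-Y_0'\|\le\beta\Big(\sum_j\tilde u_j^2\Big)^{1/2}\|Y_0'\|\to0.$$

The process $Y'$ is Markov:

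$$Y'_{n+1}-Y_n'=(1-\Lambda)(1-Y_n')+a\,\xi_nY_n'.$$

Expand a smooth test function $f$ of compact support to second order, use stationarity, and divide by $1-\Lambda$. By (32), every limit law $\varpi$ satisfies

$$\int\big[(1-y)f'+b_0y^2f''\big]\,d\varpi=0.$$

So the current $(1-y)\varpi-(b_0y^2\varpi)'$ is constant. It is zero because $\varpi$, being also the limit law of $Y_0$, vanishes for $y<0$. On $y>0$ this gives $\varpi\propto y^{-2-1/b_0}e^{-1/(b_0y)}$. There is no atom at zero, since $y^2\varpi$ has no jump there. The limit is therefore this inverse gamma law.[5] Averaging a Gaussian density of variance $y$ over it yields

$$P(x)\;\propto\;\Big[1+\frac{b_0}2|x|^2\Big]^{-\left(\frac m2+1+\frac1{b_0}\right)}. \tag{33}$$

We can also evaluate $b$. The top eigenvector of $\mathcal T$ is $H_i=\mu_i/(\Lambda-\rho_i)$, with $\sum_i\mu_iH_i=1$. By (32), $H_i\to1/2$ uniformly, so $a=1/\sum_iH_i^2\sim4/m$. Subtracting $\sum_i\mu_i^2/(1-\rho_i)=1-\eta/2$ from $\sum_i\mu_iH_i=1$ gives $\eta/2\sim(1-\Lambda)m/4$. Inserting both in (32) gives $b\sim6t_2/(m\eta)$.

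**Theorem 3.** *Assume (29). Then $x\simeq G$ if and only if $b_0=0$. If $b_0>0$, the following are equivalent:*

*(i) $x\simeq x'$ for some spherically symmetric $x'$;*

*(ii) condition (31) holds;*

*(iii) $m$ is eventually finite, and $x\simeq x'$ where $x'$ has the Student density (33).*

*When they hold, $b_0=\lim\,6\mu^2\operatorname{tr}R^2/(m\eta)$.*

By (9), condition (31) holds whenever $\lambda_1/\lambda_m=o(\delta^{-2})$. This order is sharp. Take $m-1$ unit eigenvalues and $\lambda_m=m^{-2}$. If $b_0>0$, then $\delta\asymp1/m$, and (12) gives $\eta\asymp m^{-2}$ and $b(n_m)\asymp1$.

We can now compare with the diffusion approximation. In the variable $x$, the density (3) reads

$$\Big[1+\frac{b_{\rm FP}}2|x|^2\Big]^{-\left(\frac m2+1+\frac{1-\mu r}{b_{\rm FP}}\right)},\qquad b_{\rm FP}=\frac{6\mu r}\eta .$$

For $R=rI$, Theorem 3 has $6(\mu r)^2/\eta$ in place of $b_{\rm FP}$. Thus (3) has the right functional form for isotropic inputs, but its shape parameter is too large by the factor $1/\mu r$. At $\eta=1/m$ and large $m$, for example, (3) has barely finite variance, while the true equilibrium is asymptotically Gaussian.

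### 3.2 A Lognormal Cascade

Under (31), all of $b$ comes from a single time scale. At the opposite extreme no time scale carries a finite share:

$$\varepsilon=\beta^2\sup_{n\ge1}\,nu_n^2\to0. \tag{34}$$

Assume (34) and $b_0>0$. Let $Y^{>n}=1+\sum_{j>n}u_j\xi_{-j}Y_{-j}$. This is the conditional mean of $Y_0$ given the coins at lags beyond $n$.

We first replace $V_i$ by $Y^{>n_i}$. Split $(u_j)_{j\ge1}$ into its parts $u^<$ on $j\le n_i$ and $u^>$ on $j>n_i$. The difference $V_i-Y^{>n_i}$ is a sum like that in (14), with kernel

$$\phi_i*u^<+(\phi_i*u^>-u^>).$$

The first part has $\ell^2$ norm at most $\|\phi_i\|_{\ell^2}\|u^<\|_{\ell^1}\le\sqrt{8\varepsilon}/\beta$. Shifting $u^>$ by $l$ changes it by at most $2l\varepsilon/(\beta^2n_i)$ in squared norm, so the second part has norm at most $\sqrt{2\varepsilon}/\beta$. Hence

$$\sup_i\|V_i-Y^{>n_i}\|^2\le K\varepsilon. \tag{35}$$

Next we factor $Y_0$ across time scales.[6] Fix an integer $Q$. Since $\beta u_1\to0$, we can choose $0=\ell_0<\ell_1<\dots<\ell_Q=\infty$ with $b(\ell_k)\to kb_0/Q$. Let $F_k$ be the conditional mean of $Y_0$ given the coins at lags in $(\ell_{k-1},\ell_k]$. The $F_k$ are independent and positive, with mean one. By (15), the squared norm of the part of $F_k$ of degree $l$ lies between

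$$[\,b(\ell_k/l)-b(\ell_{k-1})\,]\;b(\ell_k/l)^{l-1}\qquad\text{and}\qquad[\,b(\ell_k)-b(\ell_{k-1})\,]\;b(\ell_k)^{l-1}. \tag{36}$$

The two bounds have the same limit, because $b(\ell_k)-b(\ell_k/l)\le\varepsilon(1+\log l)$. Summing over $l$, we find

$$\operatorname{Var}F_k\to\frac{b_0/Q}{1-kb_0/Q},\qquad\prod_k\langle F_k^2\rangle\to\frac1{1-b_0}. \tag{37}$$

The expansion of $\prod_kF_k$ differs from (15) only in that some factors $u_{j_k-j_{k-1}}$ are replaced by $u_{j_k}$. Its coefficients thus lie between zero and those of $Y_0$. Therefore

$$\Big\|Y_0-\prod_kF_k\Big\|^2\le\langle Y_0^2\rangle-\prod_k\langle F_k^2\rangle\to0 .$$

Taking conditional means, $Y^{>\ell_k}-\prod_{k'>k}F_{k'}\to0$ in $L^2$. For $\ell_{k-1}\le n\le\ell_k$ we also have $\|Y^{>n}-Y^{>\ell_k}\|^2\le K/Q$.

Now let $Q\to\infty$ sufficiently slowly. Bonami's inequality and (36) give $\|F_k-1\|_p\le KQ^{-1/2}$, which is Lyapunov's condition. By the invariance principle, the partial sums of $F_k-1$, taken from $k=Q$ downward, converge to a Brownian motion $\mathcal B$. By (37), the time elapsed on reaching $\ell_k$ is asymptotically $\tau=\log[(1-b(\ell_k))/(1-b)]$. The partial sums of $(F_k-1)^2$ approach $\tau$ uniformly, and $\max_k|F_k-1|\to0$, both in probability. So the partial products converge, as a process, to $e^{\mathcal B(\tau)-\tau/2}$.

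These variables are bounded in $L^2$. Skorokhod's representation therefore provides couplings in which the convergence holds in $L^1$, uniformly in $\tau$. With (35), this proves the next result.

**Theorem 4.** *Assume (29) with $b_0>0$, and (34). Then $x\simeq x'$, where*

$$x_i'=G_i\,\exp\!\Big(\tfrac12\mathcal B(\tau_i)-\tfrac14\tau_i\Big),\qquad\tau_i=\log\frac{1-b(1/\mu_i)}{1-b}, \tag{38}$$

*and $\mathcal B$ is a standard Brownian motion independent of the $G_i$.*

The variances of the modes thus perform a geometric Brownian motion along the spectrum, from the slow modes to the fast ones.

### 3.3 Power Law Spectra

As an example, take $m=\infty$ and

$$\lambda_i=(1+i/N)^{-\alpha},\qquad\alpha>1\text{ fixed},\qquad N\to\infty. \tag{39}$$

Constants may now depend on $\alpha$. Let $\mu_c$ be the learning rate below $1/\lambda_1$ at which $\eta=0$. Every $\mu\le\mu_c$ has $\delta\le K/N$. If $\eta\ge1$, then $b\le K/N^2$ by (9).

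If $\eta\le1$, then $\mu\asymp t_2\asymp1/N$. The effective dimension is $D(n)\asymp n$ for $n\le N$, and $D(n)\asymp N(n/N)^{1/\alpha}$ for $n\ge N$. So (12) gives

$$\beta^2+b\;\asymp\;\frac1N+\frac1{N^2}\int_1^\infty\frac{ds}{(s^{1/\alpha}+\eta s)^2}\;\asymp\;\frac1N+\frac1{N^2}\times\begin{cases}1,&\alpha<2,\\ \log(2/\eta),&\alpha=2,\\ \eta^{-(\alpha-2)/(\alpha-1)},&\alpha>2.\end{cases} \tag{40}$$

For $\alpha<2$ we have $b\le K/N$ up to and including $\mu_c$, so Theorems 3 and 1(c) apply. For $\alpha\ge2$, $b$ is continuous in $\mu$ and diverges at $\mu_c$, so it takes every value in $(0,1)$. For $\alpha=2$, the first bound in (12) gives $\beta^2nu_n^2\le K/N$, which is (34).

For $\alpha>2$, let $b\to b_0\in(0,1)$, which forces $\eta\to0$. Put $\vartheta=1-1/\alpha$. When $N(1-\zeta)\to0$, comparison with an integral shows that the sum in (11) is asymptotic to a constant times $N\mu^{1/\alpha}(1-\zeta)^\vartheta$. Choose $T\asymp N\eta^{-1/\vartheta}$ so that this sum equals $\eta/2$ at $\zeta=1-1/T$. Then for each $s>0$,

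$$\frac\eta2\sum_ju_j\,(1-s/T)^j\to\frac1{1+s^\vartheta}.$$

The limit is the Laplace transform of the Mittag-Leffler density $f_\vartheta$. Since $u$ is monotone, $\frac12\eta T\,u_{\lceil Tt\rceil}\to f_\vartheta(t)$ pointwise. By (12) and $u_n\le t_2$, these functions are dominated by $K/(t^{1/\alpha}+t)$, which is square integrable. Hence

$$\beta\sqrt T\,u_{\lceil Tt\rceil}\to f(t)=\sqrt{b_0}\;f_\vartheta(t)/\|f_\vartheta\|_{L^2}.$$

In each degree, the rescaled coefficients of (15) converge almost everywhere and their norms converge, so they converge in $L^2$. The degrees beyond $l$ have total variance at most $b^{l+1}/(1-b)$. Under these two conditions, a multilinear series in i.i.d. centered variables converges in law to the corresponding series of multiple Wiener integrals (Caravenna *et al.* 2017a). Here that series is the value at time zero of the stationary solution of[7]

$$\mathcal Y(t)=1+\int_{-\infty}^tf(t-t')\,\mathcal Y(t')\,d\mathcal B(t'). \tag{41}$$

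Finally, (31) fails whenever $m=\infty$ and $b_0>0$. We collect these conclusions.

**Corollary.** *For the spectra (39), under the standing assumptions:*

*(a) If $\alpha<2$, then $x\simeq G$ uniformly over all $\mu<\mu_c$. For large $N$ the fourth moments of the $x_i$ stay bounded as $\mu\uparrow\mu_c$, and there is no equilibrium at $\mu_c$.*

*(b) If $\alpha=2$ and $b\to b_0\in(0,1)$, then $x\simeq x'$, with $x'$ the lognormal cascade (38).*

*(c) If $\alpha>2$ and $b\to b_0\in(0,1)$, then $\mathcal E/\langle\mathcal E\rangle$ converges in law to $\mathcal Y(0)$, with $\mathcal Y$ given by (41).*

*In (b) and (c) every $b_0\in(0,1)$ occurs, and the equilibrium is not asymptotically spherically symmetric.*

## 4 Discussion

For Gaussian inputs, small $\delta$, and $b$ bounded below one, the LMS equilibrium reduces to the scalar equation (13), whatever the spectrum. The reduction uses neither detailed balance nor a truncation of the Kramers-Moyal expansion. The Student form found by Leen and Moody is one of several possible limits. It arises exactly when every mode relaxes faster than the cost fluctuates, in the sense of (31). By (9), all non-Gaussian limits are confined to $\eta=O((\mu^2\operatorname{tr}R^2)^2)$, very near the stability boundary.

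Theorem 2 does not cover $b\ge1$, nor equilibria of infinite variance. It is a mean square approximation, so it gives no pointwise values of the density and no far tail exponents. We do not claim that the power $2/5$ is optimal. The next question is whether (13) continues to describe the equilibrium after the fourth moments diverge.

## Footnotes

[1] For $m=\infty$, the series $s\cdot v$ converges almost surely whenever $v$ is independent of $s$ and has finite cost.

[2] For a diffusion model of least squares learning, Jiao and Keller-Ressel (2024) bound the tail exponent by comparison with Pearson diffusions. They propose Student laws as a fit to the weights.

[3] The solution of (13) is the partition function of a disordered pinning model (Giacomin 2011). The role of $\sum_ju_j^2$ is familiar there as the Harris criterion, as is the second moment argument for weak disorder (Alexander 2008, Lacoin 2010). What we add is the reduction of LMS to such a model.

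[4] Conditioning a Gaussian vector on one projection and resampling that projection is a standard device; see for example Bolthausen (2014).

[5] This limit for scalar linear recursions is classical (Dufresne 1990, Nelson 1990).

[6] Lognormal limits for marginally relevant disordered systems are due to Caravenna *et al.* (2017b). The factorization into independent time ranges follows an idea used by Cosco and Donadini (2024) for directed polymers.

[7] Mittag-Leffler kernels arise in a similar way for nearly unstable Hawkes processes (Jaisson and Rosenbaum 2016).
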